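# Adaptive quantile regression: an elementary proof

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of van de Geer's oracle inequality for the $L_1$-penalized regression quantile. It needs no symmetrization, no concentration inequality for suprema, and no peeling. Half of the penalty is subtracted from the empirical process, the observations are replaced one by one by random signs, and Markov's inequality is applied once. The risk bound keeps its original constants and holds with larger probability. The version that is uniform in the quantile level is proved as well.

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$, $n\ge2$, be independent real responses, observed at fixed points $x_1,\dots,x_n\in\mathcal X$. For a level $0<\beta<1$, the loss function of Koenker and Bassett [8] is

$$\gamma(y)=\gamma_\beta(y)=\beta y+\max(-y,0).\tag{1}$$

For $g:\mathcal X\to\mathbf R$, put

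$$\Gamma_n(g)=\frac1n\sum_{i=1}^n\gamma(Y_i-g(x_i)),\qquad \Gamma(g)=\mathbf E\Gamma_n(g).\tag{2}$$

The $\beta$-quantile function $g_0$ minimizes $\Gamma$, and we write $\mathcal E(g)=\Gamma(g)-\Gamma(g_0)\ge0$ for the excess risk. Only differences of values of $\Gamma$ will occur. They are expectations of bounded variables, so no moments of the $Y_i$ are needed.

Let $Q_n$ be the empirical measure of the design, and $\|\cdot\|$ the norm of $L_2(Q_n)$. Fix linearly independent $\psi_1,\dots,\psi_m\in L_2(Q_n)$, so that $m\le n$, and write

$$g_\alpha=\sum_{j=1}^m\alpha_j\psi_j,\qquad I(\alpha)=\sum_{j=1}^m|\alpha_j|,\qquad \alpha\in\mathbf R^m.$$

The Gram matrix of the $\psi_j$ is scaled to have largest eigenvalue $1$, and its smallest eigenvalue is called $\lambda_{\min}^2$. Hence

$$\|\psi_j\|\le1,\qquad \sum_{j=1}^m\alpha_j^2\le\|g_\alpha\|^2/\lambda_{\min}^2.\tag{3}$$

Given a model $\mathcal G\subseteq\{g_\alpha:\alpha\in\mathbf R^m\}$, the estimator $\hat g_n=g_{\hat\alpha_n}$ is any minimizer of

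$$\Gamma_n(g_\alpha)+\lambda_nI(\alpha),\qquad g_\alpha\in\mathcal G.\tag{4}$$

**Margin condition.** For some strictly increasing $J:[0,\infty)\to[0,\infty)$,

$$\mathcal E(g)\ge\|g-g_0\|\,J(\|g-g_0\|),\qquad g\in\mathcal G.\tag{5}$$

Van de Geer [16] showed that $\hat g_n$ adapts both to $J$ and to the number of coefficients needed to approximate $g_0$. Her proof, which builds on [11], bounds the empirical process on a ball by combining symmetrization, the contraction principle [9], a maximal inequality and a concentration inequality [12]. These bounds are then summed over infinitely many radii (peeling). A three-case analysis and a convexity argument complete the proof.

Later work replaces peeling by convexity ([17], [18], [2, Chapter 6], [4]), and these are the shortest earlier arguments we know for results of this type. They still rest on general theorems about suprema of empirical processes. Moreover, a bound at one radius costs a fixed multiple of the approximation error. By itself it therefore does not give the conclusion of [16], where the leading constant can be taken arbitrarily close to $1$ without changing $\lambda_n$. Another approach, as in [5], isolates a deterministic argument whose hypothesis is an increment bound like the one in [16], which must then be verified separately.

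Our proof rests on two observations. First, a centered random Lipschitz function can be replaced directly by a random sign, by evaluating it at one suitable non-random point (Lemma 3). Second, once half of the penalty is subtracted, the supremum of the empirical process is nonnegative and has an extremely small mean. Markov's inequality is then enough (Lemma 4). Nothing from empirical process theory is quoted.

Several ideas are borrowed. Lemma 3 is a relative of the contraction principle, and treating one coordinate at a time is the standard way of proving that principle ([9], [14], [13]). With an extra factor $2$ on the signs, the lemma would follow from those proofs and symmetrization. A contraction principle without symmetrization, for centered scalar multipliers, is given in [7]. Our evaluation point, half the difference of two maxima, has the same form as the prediction of the minimax forecaster in online learning (see [3]). Subtracting a term inside a supremum is the offset device of [10] and [6]. In the deterministic part, the splitting of the $L_1$-norm comes from [11] and [16], the localization by convexity from [15] and [18], and the use of a Young-type inequality for the margin from [18].

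Section 2 defines the oracle, Section 3 states the theorems, and Section 4 illustrates them. All proofs are in Section 5.

## 2. THE ORACLE

For $y\ge0$, let $J^{-1}(y)=\sup(\{0\}\cup\{\xi:J(\xi)\le y\})$. This is the ordinary inverse on the range of $J$, and it may be infinite elsewhere. For $g=g_\alpha$, put

$$d_g=\#\{j:\alpha_j\ne0\},\qquad a_g=\frac{\lambda_n}{\lambda_{\min}}\sqrt{d_g}.$$

As in [16], the oracle $g^*$ is a minimizer over $\mathcal G$ of

$$\tau^2(g|g_0)=\mathcal E(g)+4a_gJ^{-1}(4a_g).\tag{6}$$

The first term measures how well $g$ approximates $g_0$, and the second is the cost of estimating $d_g$ coefficients. With $a^*=a_{g^*}$, the risk bound is expressed through

$$\tau_n^*(\delta)^2=\mathcal E(g^*)+\frac{2}{\delta^2}\,a^*J^{-1}\Big(\frac{4a^*}{\delta}\Big),\qquad0<\delta\le1.\tag{7}$$

## 3. ADAPTATION

Throughout, the regularization parameter is

$$\lambda_n=2(12+u)\sqrt{\frac{\log n}{n}},\qquad u>0.\tag{8}$$

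**Theorem 1.** *Let $\mathcal G$ be convex, let (5) hold, and suppose that*

$$\lambda_n/n+\tau^2(g^*|g_0)\le1/8.\tag{9}$$

*Then, outside an event of probability at most $n^{-u^2/2}$,*

$$\Gamma(\hat g_n)-\Gamma(g_0)<(1+\delta)^2\Big[\frac{\lambda_n}{n}+\tau_n^*(\delta)^2\Big]\quad\text{for all }0<\delta\le1.\tag{10}$$

This contains Theorem 1 of [16]. There, (9) appears as the requirement $n\ge N$, one takes $u\ge6$, and (10) is asserted for each fixed $\delta$, with exceptional probability

$$64R^2\exp\Big[-\frac{u^2\log n}{1024R^2}\Big],\qquad R=1+\|g^*-g_0\|.$$

Since $R\ge1$, this number exceeds $n^{-u^2/2}$.

We have followed the stated meaning of two formulas in [16]. Its display (1) interchanges $\beta$ and $1-\beta$, which only relabels the level, and its display (12) omits the factor $1/n$ in the squared $L_2(Q_n)$-norm.

For the second theorem, $\beta$ ranges over a set $\mathcal B\subseteq(0,1)$, while $\mathcal G$ and the $\psi_j$ stay fixed. A subscript $\beta$ marks the objects that depend on the level.

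**Theorem 2.** *Let $\mathcal G$ be convex, and let (5) and (9) hold for each $\beta\in\mathcal B$, with margin functions $J_\beta$. Then, outside an event of probability at most $n^{-u^2/2}$,*

$$\Gamma_\beta(\hat g_{n,\beta})-\Gamma_\beta(g_{0,\beta})<(1+\delta)^2\Big[\frac{\lambda_n}{n}+\tau_{n,\beta}^*(\delta)^2\Big]\quad\text{for all }\beta\in\mathcal B,\ 0<\delta\le1.\tag{11}$$

This contains Theorem 2 of [16] in the same way. For other results that are uniform in the level, see [1].

## 4. A TYPICAL EXAMPLE

We recall the rate obtained in [16, Section 4]. Take $m=n$, keep $u$ fixed, and let $\lambda_{\min}$ stay away from zero. Suppose that $J(\xi)=(\xi/\sigma)^r$, and that for each $1\le d\le n$ some $g\in\mathcal G$ has $d_g\le d$ and $\mathcal E(g)\le Cd^{-s(r+1)}$. Here $r\ge1$ and $\sigma,s,C>0$ are fixed. Then

$$\tau_n^*(1)^2\le\tau^2(g^*|g_0)\le Cd^{-s(r+1)}+\sigma\big(4\lambda_n\sqrt d/\lambda_{\min}\big)^{(r+1)/r}.$$

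Choose $d$ of order $(n/\log n)^{1/(2rs+1)}$. Condition (9) then holds for large $n$, and Theorem 1 bounds the excess risk by a multiple of $(\log n/n)^{s(r+1)/(2rs+1)}$. The estimator uses neither $r$ nor $s$.

## 5. PROOFS

We abbreviate $\lambda=\lambda_n$, and note that $n\lambda^2\ge4$ by (8). For a non-random function $\bar g$, which in Theorem 1 will be $g^*$, write

$$\nu_n(h)=[\Gamma(\bar g+g_h)-\Gamma(\bar g)]-[\Gamma_n(\bar g+g_h)-\Gamma_n(\bar g)],\qquad h\in\mathbf R^m,\tag{12}$$

and define the event

$$\mathbf A(\bar g)=\Big\{\nu_n(h)\le\frac\lambda2I(h)+\frac{\lambda}{2n}\ \text{ whenever }I(h)\le\frac1\lambda\Big\}.\tag{13}$$

Lemmas 3 and 4 show that this event has large probability. The rest of the argument is deterministic. We let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, independent of everything else.

**Lemma 3.** *Let $f,\ell_1,\dots,\ell_n$ be continuous real functions on a nonempty compact set $T\subset\mathbf R^m$. Let $U_1,\dots,U_n$ be independent random $1$-Lipschitz functions on $\mathbf R$, with $\mathbf EU_i(t)=0$ for all $t$. Then*

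$$\mathbf E\max_{h\in T}\Big[f(h)+\sum_{i=1}^nU_i(\ell_i(h))\Big]\le\mathbf E\max_{h\in T}\Big[f(h)+\sum_{i=1}^n\epsilon_i\ell_i(h)\Big].\tag{14}$$

**Proof.** Suppose first that there is one summand, and drop its index. Define numbers $c$ and $t$ by

$$\max_T(f+\ell)=c+t,\qquad\max_T(f-\ell)=c-t.$$

Then the right side of (14) equals $c$, and $f+|\ell-t|\le c$ on $T$. Hence

$$f+U(\ell)\le f+|\ell-t|+U(t)\le c+U(t)\quad\text{on }T.$$

As $t$ is not random, $\mathbf EU(t)=0$, and (14) follows.

In general, replace $U_i(\ell_i)$ by $\epsilon_i\ell_i$ for $i=1,\dots,n$ in turn. At each step, condition on the other summands, absorb them into $f$, and apply the case just proved. □

**Lemma 4.** *For each non-random $\bar g$, the event $\mathbf A(\bar g)$ fails with probability at most $n^{-4-u^2/2}$.*

**Proof.** Put

$$V_i(t)=\gamma(Y_i-\bar g(x_i)-t)-\gamma(Y_i-\bar g(x_i)),\qquad U_i(t)=\mathbf EV_i(t)-V_i(t).$$

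The difference quotients of $V_i$, and hence those of $\mathbf EV_i$, lie in $[-\beta,1-\beta]$. This interval has length one, so $U_i$ is $1$-Lipschitz. Also $\nu_n(h)=\frac1n\sum_iU_i(g_h(x_i))$. Let

$$Z=\max_{I(h)\le1/\lambda}\Big[\nu_n(h)-\frac\lambda2I(h)\Big],\qquad\xi_j=\frac1n\sum_{i=1}^n\epsilon_i\psi_j(x_i).$$

Lemma 3, with $f(h)=-n\lambda I(h)/2$ and $\ell_i(h)=g_h(x_i)$, gives

$$\mathbf EZ\le\mathbf E\max_{I(h)\le1/\lambda}\Big[\sum_{j=1}^mh_j\xi_j-\frac\lambda2I(h)\Big]=\frac1\lambda\,\mathbf E\Big(\max_j|\xi_j|-\frac\lambda2\Big)_+.\tag{15}$$

For $s>0$ we have $x_+\le e^{sx}/s$. Also $\mathbf Ee^{\pm s\xi_j}\le e^{s^2/(2n)}$, because $\cosh x\le e^{x^2/2}$ and $\|\psi_j\|\le1$. With $s=n\lambda/2$, we get

$$\mathbf EZ\le\frac{2m}{\lambda s}\exp\Big[\frac{s^2}{2n}-\frac{s\lambda}2\Big]=\frac{4m}{n\lambda^2}\,e^{-n\lambda^2/8}.$$

The choice $h=0$ shows that $Z\ge0$. By Markov's inequality, $m\le n$ and (8),

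$$\mathbf P\Big(Z>\frac\lambda{2n}\Big)\le\frac{8m}{\lambda^3}\,e^{-n\lambda^2/8}\le n^{5/2-(12+u)^2/2}\le n^{-4-u^2/2}.\qquad\square$$

**Proof of Theorem 1.** Let $g\in\mathcal G$ and $y\ge0$. If $J(\|g-g_0\|)\le y$, then $\|g-g_0\|\le J^{-1}(y)$. Otherwise $y\|g-g_0\|\le\mathcal E(g)$, by (5). In both cases $y\|g-g_0\|\le\mathcal E(g)+yJ^{-1}(y)$. The triangle inequality now gives

$$y\|g-\bar g\|\le\mathcal E(g)+\mathcal E(\bar g)+2yJ^{-1}(y),\qquad g,\bar g\in\mathcal G.\tag{16}$$

Fix any non-random $\bar g=g_{\bar\alpha}\in\mathcal G$ with

$$\frac\lambda{2n}+\tau^2(\bar g|g_0)\le\frac18,\tag{17}$$

write $a=a_{\bar g}$, and suppose that $\mathbf A(\bar g)$ occurs. The set

$$K=\{h:\ \bar g+g_h\in\mathcal G,\ \ \Gamma_n(\bar g+g_h)+\lambda I(\bar\alpha+h)\le\Gamma_n(\bar g)+\lambda I(\bar\alpha)\}$$

is convex, and contains $0$ and $\hat\alpha_n-\bar\alpha$. For $h\in K$ with $I(h)\le1/\lambda$, and $g=\bar g+g_h$, we have

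$$\begin{aligned}
\mathcal E(g)-\mathcal E(\bar g)+\frac\lambda2I(h)-\frac\lambda{2n}
&\le\lambda\,[I(h)+I(\bar\alpha)-I(\bar\alpha+h)]\\
&\le2\lambda\sum_{j:\,\bar\alpha_j\ne0}|h_j|\ \le\ 2a\|g-\bar g\|.
\end{aligned}$$

The first step adds the inequalities defining $K$ and $\mathbf A(\bar g)$. The second holds coordinate by coordinate, and the third is Cauchy-Schwarz with (3). Applying (16) with $y=4a/\delta$, we obtain for all $0<\delta\le1$

$$\Big(1-\frac\delta2\Big)\mathcal E(g)+\frac\lambda2I(h)\le\frac\lambda{2n}+\Big(1+\frac\delta2\Big)\mathcal E(\bar g)+4aJ^{-1}\Big(\frac{4a}\delta\Big).\tag{18}$$

At $\delta=1$, the right side is at most $3/16<1/2$, by (17). So $K$ has no point with $I(h)=1/\lambda$. Being convex and containing $0$, it has none with $I(h)>1/\lambda$ either. Therefore (18) holds on all of $K$, and in particular for $g=\hat g_n$.

Now take $\bar g=g^*$, as (9) allows. Since $1/(1+\delta)\le1-\delta/2$ and $4\le2(1+\delta)/\delta^2$, we find on $\mathbf A(g^*)$ that

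$$\frac{\mathcal E(\hat g_n)}{1+\delta}\le\frac\lambda n+\Big(1+\frac\delta2\Big)\mathcal E(g^*)+4a^*J^{-1}\Big(\frac{4a^*}\delta\Big)\le\frac\lambda n+(1+\delta)\tau_n^*(\delta)^2.\tag{19}$$

This gives (10), where the inequality is strict because $\delta\lambda/n>0$ and $\mathcal E(\hat g_n)$ is finite. Lemma 4 supplies the probability. □

**Proof of Theorem 2.** By (1), $\gamma_\beta(y)-\gamma_{\beta'}(y)=(\beta-\beta')y$. Thus changing the level from $\beta'$ to $\beta$ adds the same non-random number

$$(\beta-\beta')\int(g'-g)\,dQ_n\tag{20}$$

to $\Gamma_n(g)-\Gamma_n(g')$ and to $\Gamma(g)-\Gamma(g')$. In particular, for given $\bar g$, the event $\mathbf A(\bar g)$ does not depend on the level. It remains to show that few functions $\bar g$ are needed.

Partition $\mathcal B$ according to the values of $\lfloor n^2\beta\rfloor$ and $d_{g^*_\beta}$. There are at most $n^2(m+1)\le n^4$ classes. Choose a representative $\beta'$ of each. By Lemma 4, all the events $\mathbf A(g^*_{\beta'})$ occur, except with probability at most $n^{-u^2/2}$. Suppose that they do.

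Let $\beta\in\mathcal B$ have representative $\beta'$, and put

$$\bar g=g^*_{\beta'},\qquad a=a_{\bar g}=a_{g_\beta^*},\qquad\Delta=\Gamma_\beta(\bar g)-\Gamma_\beta(g^*_\beta).$$

We claim that $\Delta\le\lambda/(12n)$. If $a=0$, both oracles are zero and $\Delta=0$. Otherwise $a\ge\lambda$. The two oracles have the same dimension, and $\bar g$ minimizes (6) at level $\beta'$, with a finite minimum. Hence $\Gamma_{\beta'}(\bar g)-\Gamma_{\beta'}(g^*_\beta)\le0$, and (20) gives $\Delta\le\|\bar g-g^*_\beta\|/n^2$. By (16) at level $\beta$, with $y=4a$, and by (9),

$$4\lambda n^2\Delta\le4a\|\bar g-g^*_\beta\|\le\Delta+2\tau^2_\beta(g^*_\beta|g_{0,\beta})\le\Delta+\frac14.$$

As $\lambda n^2\ge1$ and $n\lambda^2\ge1$, it follows that $\Delta\le1/(12\lambda n^2)\le\lambda/(12n)$, as claimed.

Consequently $\bar g$ satisfies (17) at level $\beta$, so (18) holds for $g=\hat g_{n,\beta}$. Substitute $\mathcal E_\beta(\bar g)=\mathcal E_\beta(g^*_\beta)+\Delta$, and use $\lambda/(2n)+(1+\delta/2)\Delta\le\lambda/n$. This yields (19) at level $\beta$, and hence (11). □

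**Remark.** Two steps of [16] are avoided here. Its display (94) passes from a bound on the excess risk to a bound on the norm without involving $J$. In our proof, (18) provides the localization directly.

Its proof of Theorem 2 bounds the increments of the empirical process uniformly over all centers, in display (109), and that bound fails in general. Take $m=n$, orthonormal $\psi_j$ with $\psi_1\equiv1$, and $Y_i$ uniform on $[0,1]$. At the center that interpolates the data, and for $h=(1,0,\dots,0)$, one has $|\nu_n(h)|=\frac1{2n}\sum_i(1-Y_i)^2$, whose mean is $1/6$ for every $n$. This is why we reduce to finitely many non-random centers.
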